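\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[noadjust]{cite}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfx}{\mathsf{x}}
\newcommand{\sfy}{\mathsf{y}}
\newcommand{\ini}{\mathsf{ini}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\msg}{\mathsf{Msg}}
\newcommand{\modp}{~\mathrm{mod}~}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}

\begin{document}
\title{A Chip-Firing Proof of Convergence for Privacy-Preserving Distributed Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jang, Teranishi, Suh, and Tanaka proved that their secret-shared protocol for Gaussian process regression (GPR) recovers the ordinary distributed predictor, up to an error that vanishes with the quantization step.
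Their proof combines a spectral estimate with an imported theorem on quantized consensus.
We replace both by one elementary lemma, proved in full: the extreme quantization levels never move outward, and near each of them the agents play a chip-firing game with finite total loss.
This gives the convergence theorem at full strength, with a smaller modulus and with error bounds linear in the quantization step.
We also give a short proof of their privacy theorem as stated, and show that it needs a further hypothesis if the agents remember the shares they send.
\end{abstract}

\section{Introduction}

In distributed Gaussian process regression (GPR), each agent fits a model to its own data, and the local predictions are merged through two sums \cite{DeisNg15}.
An average consensus algorithm can evaluate these sums without a server, but its messages expose the local predictions.

Jang, Teranishi, Suh, and Tanaka \cite{JTST25} hide the messages by rounding them to integers and adding zero-sum masks modulo an integer $q$.
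Their main result is that the protocol still converges: every state approaches the average to within one quantization step \cite[Theorem~1]{JTST25}, and hence every agent approximately recovers the merged prediction \cite[Theorem~3]{JTST25}.

The proof has two separate parts.
To exclude overflow modulo $q$, it splits the state into average and disagreement components and bounds the latter through the spectral gap, using the Perron--Frobenius and Gershgorin theorems.
The harder part, convergence of the quantized dynamics, is quoted from El~Chamie, Liu, and Ba\c{s}ar \cite{ECLB16}.

We prove both parts from the update rule alone, without using any result of \cite{JTST25} or \cite{ECLB16}.
Our theorems are numbered as in \cite{JTST25}, and the contributions are as follows:
\begin{itemize}[leftmargin=*]
\item We derive convergence from a single balance equation, \eqref{eq:chips} below. The argument needs no strict Lyapunov decrease, no analysis of cycles, and no rationality of the weights (Lemma~\ref{lem:main}).
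\item The first step of that argument already excludes overflow, so the spectral analysis disappears. This yields the main result with a weaker condition on $q$ (Theorems~\ref{thm:cons} and~\ref{thm:gpr}).
\item Independently, we prove the privacy theorem by translating shares (Theorem~\ref{thm:priv}). Example~\ref{ex:bowtie} shows that it can fail under the usual, larger definition of a coalition's view.
\end{itemize}

\subsection{Related work}

The quantized dynamics were proposed by Frasca, Carli, Fagnani, and Zampieri \cite{FCFZ09}, whose error analysis depends on the spectrum of the weight matrix.
The closest work is \cite{ECLB16}.
For rational weights with a dominant diagonal, it shows by a Lyapunov analysis that, in finite time, the states either share one quantized value or cycle near the average.
For the weights of \cite{JTST25}, the content of Lemma~\ref{lem:main} is thus due to \cite{ECLB16}, and part~(a) is a standard maximum principle.
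What we add is the short proof of part~(b) and the use of part~(a) to size the modulus.

One step of our proof is borrowed from chip-firing: in an infinite game on a connected graph, every vertex fires infinitely often, since a vertex that stopped would accumulate chips without bound.
See Bj\"orner, Lov\'asz, and Shor \cite{BLS91}, and also Tardos \cite{Tard88}.

The masks used in \cite{JTST25} come from \cite{ADP19}.
That the privacy of such masks is governed by the connectivity of the honest agents was shown, for a related protocol, by Gupta, Katz, and Chopra \cite{GKC18}.
Theorem~\ref{thm:priv}(b) and Example~\ref{ex:bowtie} apply their idea within a single neighborhood.

\subsection{Notations}

We write $\|\cdot\|$ for the infinity norm, $[a;b]$ for a column vector, and $[a]_+:=\max\{a,0\}$.
The map $\lceil\cdot\rfloor$ rounds to a nearest integer.
Ties are resolved by any fixed rule, so the map is nondecreasing.
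The representative of an integer $a$ in $\bbZ_q:=\bbZ\cap[-q/2,q/2)$ is $a\modp q$.
Rounding and reduction act on vectors entrywise.

\section{Preliminaries and Problem Formulation}

\subsection{Distributed Gaussian process regression}

Fix a test point, which we omit from the notation.
Agent $i\in\calV:=\{1,\ldots,M\}$ holds a local posterior mean $\hat f_i\in\bbR$ and variance $V_i>0$.
No other property of these numbers is needed.
The product-of-experts prediction \cite{DeisNg15} is
\begin{equation}\label{eq:poe}
V:=\Big(\sum_{i=1}^M V_i^{-1}\Big)^{-1},\qquad
\hat f:=V\sum_{i=1}^M V_i^{-1}\hat f_i .
\end{equation}

\subsection{Problem formulation}

The agents form a connected undirected graph without loops.
We take $M\ge2$, since a lone agent never changes its state and has zero error.
Let $\calN_i$ be the set of neighbors of $i$, and let $\calN_i^+:=\calN_i\cup\{i\}$.
The edges carry weights such that
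\begin{equation}\label{eq:weights}
w_{ij}=w_{ji}>0,\qquad d_i:=\sum_{j\in\calN_i}w_{ij}<\frac12 .
\end{equation}
This covers the choice made in \cite{JTST25},
\begin{equation}\label{eq:metro}
w_{ij}=\frac{1}{2(1+\max\{|\calN_i|,|\calN_j|\})}.
\end{equation}
Each agent knows the weights of its own edges, which the two-hop assumption of \cite{JTST25} guarantees.
The problem is to show that the masked protocol recalled below delivers \eqref{eq:poe} to every agent, up to quantization error.

\section{Secure Distributed Average Consensus}

\subsection{Average consensus with quantized communication}

Fix a step $\sfL_z>0$ and put $\sfQ(z):=\lceil z/\sfL_z\rfloor$.
Starting from $z_i(0)=z_i^\ini\in\bbR^p$, the unmasked dynamics are
\begin{equation}\label{eq:plain}
z_i(t+1)=z_i(t)+\sfL_z\!\sum_{j\in\calN_i}\!w_{ij}\big(\sfQ(z_j(t))-\sfQ(z_i(t))\big).
\end{equation}
The $p$ coordinates evolve separately.
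Let $u_i(t)$ be one coordinate of $z_i(t)/\sfL_z$, and call $r_i(t):=\lceil u_i(t)\rfloor$ its \emph{level}.
Then
\begin{equation}\label{eq:scalar}
u_i(t+1)=u_i(t)-d_ir_i(t)+\sum_{j\in\calN_i}w_{ij}r_j(t).
\end{equation}

The next lemma carries the whole convergence analysis.

\begin{lem}\label{lem:main}
Under \eqref{eq:weights}, every solution of \eqref{eq:scalar} satisfies:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\max_i r_i(t)$ is nonincreasing and $\min_i r_i(t)$ is nondecreasing.
\item For some $c\in\frac12\bbZ$, the interval $[c,c+1]$ contains the initial average $\frac1M\sum_i u_i(0)$ and, for all large $t$, every $u_i(t)$.
\end{enumerate}
\end{lem}
\noindent\textit{Proof.} See Appendix~\ref{apdx:main}. \hfill$\blacksquare$

The idea for (b) is to regard the excess of $u_i$ over the second-highest level as a pile of chips.
An agent at the highest level owns at least $1/2$ and gives away only $d_i<1/2$.
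Chips leak to lower levels, but only a finite amount can ever leak.
Every agent keeps returning to the highest level, so in the end no pile is empty.

\subsection{The protocol and its convergence}

Let $\sfL_w>0$ be such that all $\bar w_{ij}:=w_{ij}/\sfL_w$ are integers, and let $q$ be a positive integer.
At time $t$, Protocol~1 of \cite{JTST25} uses masks $\phi_{ij}(t)\in\bbZ_q^p$ with
\begin{equation}\label{eq:zero}
\sum_{j\in\calN_i^+}\phi_{ij}(t)\modp q=0,\qquad \forall i\in\calV.
\end{equation}
Its states start at $\bar z_i(0)=z_i^\ini$.
Each $j\in\calN_i$ sends
\begin{equation}\label{eq:zeta}
\zeta_{ij}(t):=\bar w_{ij}\sfQ(\bar z_j(t))+\phi_{ij}(t)\modp q
\end{equation}
to agent $i$, which increases its state by $\sfL_w\sfL_z$ times
\[
\Big(\phi_{ii}(t)+\sum_{j\in\calN_i}\big(\zeta_{ij}(t)-\bar w_{ij}\sfQ(\bar z_i(t))\big)\Big)\modp q .
\]
The masks cancel by \eqref{eq:zero}, so the update is
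\begin{equation}\label{eq:secure}
\begin{split}
\bar z_i(t+1)&=\bar z_i(t)+\sfL_w\sfL_z\,(v_i(t)\modp q),\\
v_i(t)&:=\sum_{j\in\calN_i}\bar w_{ij}\big(\sfQ(\bar z_j(t))-\sfQ(\bar z_i(t))\big).
\end{split}
\end{equation}
Put $z^\avg:=\frac1M\sum_i z_i^\ini$ and $\tilde z^\ini_{\max}:=\max_i\|z_i^\ini-z^\avg\|$.

\begin{thm}\label{thm:cons}
For arbitrary initial values, suppose that
\begin{equation}\label{eq:q}
q\ge\frac1{\sfL_w}\Big(1+\frac{2\tilde z^\ini_{\max}}{\sfL_z}\Big).
\end{equation}
Then $\bar z_i(t)=z_i(t)$ for all $i$ and $t$. Moreover, for all large $t$,
\begin{equation}\label{eq:conv}
\|\bar z_i(t)-z^\avg\|\le\sfL_z,\qquad\forall i\in\calV.
\end{equation}
\end{thm}
\noindent\textit{Proof.} See Appendix~\ref{apdx:cons}. \hfill$\blacksquare$

This contains \cite[Theorem~1]{JTST25}, which asserts \eqref{eq:conv} for the limit superior under the hypothesis
\begin{equation}\label{eq:qold}
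q>\frac{M}{\sfL_w}\Big(\frac12+\frac{\|z^\avg\|+\tilde z^\ini_{\max}\sqrt{Mp}}{\sfL_z}+\frac{\sqrt{Mp}}{2(1-\lambda)}\Big).
\end{equation}
Here $\lambda$ is the second largest eigenvalue modulus of a stochastic matrix, so the last term is not negative.
As $M\ge2$, the other terms show that \eqref{eq:qold} implies \eqref{eq:q}.

\subsection{Privacy analysis}

This subsection is not used in the convergence proof.
The masks of \cite{JTST25} are generated as follows.
For every $t$, every $i$, and every ordered pair of adjacent agents $j,l\in\calN_i^+$, agent $j$ sends to $l$ an independent uniform share $s^i_{j\to l}(t)\in\bbZ_q^p$.
It retains minus the sum of the shares it sent, and adds those it received:
\begin{equation}\label{eq:mask}
\phi_{ij}(t)=\sum_{l\in\calN_i^+\cap\calN_j}\big(s^i_{l\to j}(t)-s^i_{j\to l}(t)\big)\modp q .
\end{equation}
Summing over $j\in\calN_i^+$ counts every share once with each sign, which gives \eqref{eq:zero}.

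In a run of $T$ steps, the input $\sfx_i$ consists of $z_i^\ini$ and the weights at $i$, and the output is $\sfy_i=(\bar z_i(t))_{t=1}^T$.
The graph and the parameters are fixed and available to the simulator.
In \cite[Definition~1]{JTST25}, the \emph{view} of a coalition $\calC\subset\calV$ is $(\sfx_i,\msg_i)_{i\in\calC}$, where $\msg_i$ lists the messages that $i$ \emph{receives}.

\begin{thm}\label{thm:priv}
Let $\calC\subset\calV$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The view of $\calC$ can be sampled exactly from $(\sfx_i,\sfy_i)_{i\in\calC}$, in polynomial time given uniform samples from $\bbZ_q$.
\item Suppose that, for each $i\in\calC$, the set $\calN_i\setminus\calC$ is empty or induces a connected subgraph. Then (a) remains true when the view also includes the shares sent by $\calC$.
\end{enumerate}
\end{thm}
\noindent\textit{Proof.} See Appendix~\ref{apdx:priv}. \hfill$\blacksquare$

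Part (a) contains \cite[Theorem~2]{JTST25}, which concerns coalitions of size at most $h:=\min|\calN_i^+\cap\calN_j^+|-2$, the minimum being over edges.
However, the usual semi-honest view includes a party's own random choices \cite{Gold04}, as in (b).
For that view, $|\calC|\le h$ is not sufficient.

\begin{example}\label{ex:bowtie}
Take two triangles $\{1,2,3\}$ and $\{1,4,5\}$ with the weights \eqref{eq:metro}.
Every edge lies in a triangle, as \cite{JTST25} requires, and $h=1$.
Let $p=\sfL_z=1$, $\sfL_w=1/30$, and $q>6$, so that $\bar w_{1j}=3$.
By symmetry, the initial values $(0,1,1,0,0)$ and $(0,0,0,1,1)$ give agent~$1$ the same input and output for every $T$.
Yet at $t=0$ it can compute
\[
\zeta_{12}+\zeta_{13}-s^1_{1\to2}-s^1_{1\to3}+s^1_{2\to1}+s^1_{3\to1}\modp q .
\]
By \eqref{eq:zeta} and \eqref{eq:mask}, this is $6\modp q\neq0$ in the first case and $0$ in the second.
No simulator can match both.
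\end{example}

\section{Privacy-Preserving Fully Distributed GPR}

Protocol~2 of \cite{JTST25} runs \eqref{eq:secure} for $T$ steps from
$z_i^\ini=M\,[\hat f_i/V_i;\,1/V_i]$.
Writing $\bar z_i(T)=[\bar z_{i,1}(T);\bar z_{i,2}(T)]$, agent $i$ returns
\[
\hat f_i^{(T)}:=\frac{\bar z_{i,1}(T)}{\bar z_{i,2}(T)},\qquad
V_i^{(T)}:=\frac1{\bar z_{i,2}(T)} .
\]

\begin{thm}\label{thm:gpr}
Suppose that $1/V>\sfL_z$ and that \eqref{eq:q} holds, as it does under \eqref{eq:qold}.
Let $\kappa:=\min\{3,\,(1-\sfL_zV)^{-1}\}$.
Then, for all $i\in\calV$ and all large $T$, the outputs are well defined and
\begin{align*}
|\hat f_i^{(T)}-\hat f|&\le\kappa V(1+|\hat f|)\,\sfL_z,\\
|V_i^{(T)}-V|&\le\kappa V^2\,\sfL_z .
\end{align*}
\end{thm}
\noindent\textit{Proof.} See Appendix~\ref{apdx:gpr}. \hfill$\blacksquare$

The claim of \cite[Theorem~3]{JTST25} is that the limits superior of these errors are at most $\beta(\sfL_z)$ and $\gamma(\sfL_z)$, for functions of class $\calK$ (continuous, strictly increasing, and zero at zero).
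Since $\kappa\le3$, we may take
\[
\beta(s)=3V(1+|\hat f|)s,\qquad\gamma(s)=3V^2s .
\]
Using $\kappa\le(1-\sfL_zV)^{-1}$ instead gives exactly the bounds constructed in \cite[Appendix~D]{JTST25}, which diverge as $\sfL_z\uparrow1/V$.

\section{Conclusion}

Convergence of the protocol of \cite{JTST25} rests on three facts: the weights are symmetric, the graph is connected, and each agent's total weight is below $1/2$.
A maximum principle and a count of chips turn these into the full theorem.
They also show that the modulus need only accommodate the initial spread of the states.

\appendices

\section{Proof of Lemma~\ref{lem:main}}\label{apdx:main}

Negating all $u_i$ and $r_i$, or shifting them by a common integer, preserves \eqref{eq:scalar} and changes only the tie rule.
We use both symmetries.

(a) Let $K=\max_j r_j(t)$, so that
\[
u_i(t+1)\le u_i(t)+d_i(K-r_i(t)).
\]
If $r_i(t)=K$, then $u_i$ does not increase.
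Otherwise $u_i(t+1)<u_i(t)+K-r_i(t)\le K+\frac12$.
In both cases $r_i(t+1)\le K$.
Negation gives the claim for the minimum.

(b) By (a), the highest and lowest levels are eventually constant, say $\overline r\ge\underline r$.
We claim that
\begin{equation}\label{eq:claim}
u_i(t)>\overline r-1\quad\text{for all $i$ and all large $t$.}
\end{equation}
Shift the states and the time origin so that the highest level is $\overline r=1$ for all $t\ge0$.
Say that $i$ \emph{fires} at $t$ if $r_i(t)=1$.
Let $\chi_i:=[r_i]_+$ be the indicator of firing, and let $a_i:=[u_i]_+\in[0,\frac32]$ be the \emph{pile} of agent $i$.
At every time,
\[
[u_i-d_ir_i]_+=a_i-d_i\chi_i .
\]
Indeed, this is trivial if $r_i=0$, and it follows from $u_i\ge\frac12>d_i$ if $r_i=1$.
If $r_i\le-1$, both sides vanish because $u_i\le r_i/2<d_ir_i$.
Taking positive parts in \eqref{eq:scalar} and using $[x+y]_+\le[x]_++[y]_+$, we obtain
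\begin{equation}\label{eq:chips}
a_i(t+1)=a_i(t)-d_i\chi_i(t)+\sum_{j\in\calN_i}w_{ij}\chi_j(t)-\ell_i(t)
\end{equation}
with a \emph{loss} $\ell_i(t)\ge0$.

\emph{The total loss is finite.}
When \eqref{eq:chips} is summed over $i$, the firing terms cancel because $w_{ij}=w_{ji}$.
Hence $\sum_t\sum_i\ell_i(t)\le\sum_i a_i(0)$.

\emph{Every agent fires infinitely often.}
Some agent does, since one fires at every step.
If a neighbor $i$ of such an agent stopped firing, \eqref{eq:chips} would give $a_i(t)\to\infty$, contradicting $a_i\le\frac32$.
Connectedness extends this to all agents.

\emph{Eventually no pile is empty.}
Let $\sigma$ be the last firing time of $i$ before $t$, so that $\sigma\to\infty$ as $t\to\infty$.
Since $a_i(\sigma)\ge\frac12$, \eqref{eq:chips} gives
\[
a_i(t)\ge\frac12-d_i-\sum_{\tau\ge\sigma}\ell_i(\tau).
\]
The right-hand side tends to $\frac12-d_i>0$, which proves \eqref{eq:claim}.

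Return to the original coordinates.
By \eqref{eq:claim} and negation, $\overline r-1<u_i(t)<\underline r+1$ for all $i$ and all large $t$.
If $\underline r<\overline r$, take $c=\overline r-1$.
If $\underline r=\overline r$, all states eventually round to $\overline r$, and we take $c=\overline r-\frac12$.
Finally, \eqref{eq:scalar} preserves $\sum_i u_i$ by the symmetry of the weights, so $[c,c+1]$ also contains the initial average.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:cons}}\label{apdx:cons}

In each coordinate, the initial levels differ by at most $1+2\tilde z^\ini_{\max}/\sfL_z\le q\sfL_w$.
By Lemma~\ref{lem:main}(a), this bound persists along \eqref{eq:plain}.
So if $\bar z_j(t)=z_j(t)$ for all $j$, then $\|v_i(t)\|\le d_iq<q/2$.
The reduction in \eqref{eq:secure} then has no effect, and $\bar z_i(t+1)=z_i(t+1)$.
The trajectories coincide by induction, and Lemma~\ref{lem:main}(b), applied to each coordinate, gives \eqref{eq:conv}.
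\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:priv}}\label{apdx:priv}

Fix the inputs.
By \eqref{eq:secure}, the \emph{payloads} $m_{ij}(t):=\bar w_{ij}\sfQ(\bar z_j(t))$ do not depend on the shares.
Besides the inputs of $\calC$, the view consists of certain shares and of $\zeta_{ij}(t)=m_{ij}(t)+\phi_{ij}(t)\modp q$ for $i\in\calC$ and $j\in\calN_i$.
The simulator draws all shares uniformly, and it knows $m_{ij}(t)$ for $j\in\calC$.
It remains to supply the payloads with $j\notin\calC$.
Note that translating any share by a constant $\delta$ modulo $q$ preserves the joint law of the shares.

(a) For $i\in\calC$ and $j\in\calN_i\setminus\calC$, the share $s^i_{i\to j}(t)$ is not in the view.
By \eqref{eq:mask}, translating it affects the view exactly as adding $\delta$ to $m_{ij}(t)$ does.
Thus the law of the view does not depend on these payloads, and the simulator sets them to zero.

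(b) For adjacent $j,l\in\calN_i\setminus\calC$, the share $s^i_{j\to l}(t)$ is not in the larger view.
Translating it has the same effect as moving $\delta$ from $m_{ij}(t)$ to $m_{il}(t)$.
Along a spanning tree of $\calN_i\setminus\calC$, all unknown payloads can therefore be moved to the root without changing the law of the view.
The simulator needs only their sum modulo $q$, which it obtains from the states of $\calC$ at times $t$ and $t+1$ through \eqref{eq:secure}.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:gpr}}\label{apdx:gpr}

Here $z^\avg=[\hat f/V;1/V]$.
For large $T$, Theorem~\ref{thm:cons} gives $\bar z_i(T)=z^\avg+[e_1;e_2]$ with $|e_1|,|e_2|\le\sfL_z$.
Put $b:=\bar z_{i,2}(T)$, so that $Vb\ge1-\sfL_zV>0$.

By Lemma~\ref{lem:main}(b), both $b/\sfL_z$ and $1/(V\sfL_z)>1$ lie in $[c,c+1]$ for some $c\in\frac12\bbZ$.
This forces $c\ge\frac12$, and so $Vb\ge c/(c+1)\ge\frac13$.
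Hence $0<1/b\le\kappa V$, and the theorem follows from
\[
\hat f_i^{(T)}-\hat f=\frac{e_1-\hat fe_2}{b},\qquad
V_i^{(T)}-V=-\frac{Ve_2}{b}.
\]
\hfill$\blacksquare$

\end{document}
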